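# How Many I.I.D. Examples Is a Multi-Task Sample Worth? Matching Bounds for Many Tasks and Large Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes-kl bound treats $m$ examples from each of $n$ tasks as if they were $N=nm$ i.i.d. examples from the average task distribution. We study how far this reduction extends from one inequality to arbitrary learners, for losses in $[0,1]$ and example spaces with at most $e^b$ elements.

Let $v$ be the expected number of draws by which an i.i.d. sample of size $k<N$ overruns the quota of $m$ per task. Suppose that $\ln N\ll b\ll n$, that $N-k\gg\sqrt{nk}$, and that $vb/(N-k)\to\alpha<\infty$. Then every learner with expected risk $\rho\in(0,1)$ on $k$ i.i.d. examples can be converted into a multi-task learner with risk at most $p+o(1)$, where $p\ge\rho$ solves $\mathrm{kl}(\rho\|p)=\alpha$. Our main result is a construction on which no multi-task learner does asymptotically better.

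Consequently, for $\ln N\ll b\ll n$ and any fixed tolerance in $(0,1)$, a multi-task sample is worth a constant fraction of its size in the worst case if and only if $m=\Omega(\ln b)$. If moreover $m\gg\ln b$, each task is worth $m-(1+o(1))\sqrt{2m\ln b}$ i.i.d. examples. We also give finite-sample bounds that match up to absolute constants when $2m\le k\le N/2$, $b\ge24\ln N$ and $v\ge1$.

## 1 Introduction

Meta-learning and multi-task learning pool small datasets from many tasks (Baxter, 2000; Pentina & Lampert, 2014). Given the tasks, the pooled examples are independent but have different distributions. Most learning guarantees are stated for i.i.d. data, so a general way of transferring them would be useful.

Anonymous (n.d.) carries out such a transfer for the PAC-Bayes-kl inequality. Lemma 2 of that paper uses a comparison theorem of Hoeffding (1956) to bound the relevant exponential moment by its i.i.d. counterpart. The resulting task-level bounds count all $nm$ examples at full value.

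That lemma concerns the empirical risk of a fixed hypothesis. Its strongest natural extension would concern learners: whatever risk an algorithm reaches on i.i.d. data from the average task distribution, some algorithm should reach on the multi-task sample.

Plain resampling gives only a weak form of this. One draws $k$ task indices uniformly and serves each with a fresh example from that task. The simulation fails as soon as one task runs out. When $m=1$, this happens after about $\sqrt n$ draws, and to use a constant fraction of the data one needs $m$ of order $\ln n$.

We show that a learner can tolerate many such failures, but that each has an unavoidable cost. A missing example can be guessed for $b$ nats, and the guesses can be validated on the unused examples. For many tasks and large alphabets, this accounting is optimal, including its constant.

Our contributions are as follows. **(1)** We derive from the PAC-Bayes-kl inequality a reduction that applies to every learner on a finite problem with bounded loss (Theorem 1). **(2)** We prove a lower bound that matches it asymptotically when $\ln N\ll b\ll n$ and $N-k\gg\sqrt{nk}$ (Theorem 2). **(3)** We find the order of the loss at finite sample sizes when $2m\le k\le N/2$, $b\ge24\ln N$, and at least one example is missing in expectation (Theorem 3). **(4)** We deduce the effective i.i.d. size of a multi-task sample under the conditions in Table 1 (Corollaries 1 and 2).

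## 2 Related Work

**PAC-Bayes Bounds for Multi-Task Samples.** The i.i.d. PAC-Bayes-kl bound goes back to Seeger (2002) and Maurer (2004). Catoni (2007) developed his bounds for independent, non-identically distributed data. Bounds for multi-task samples appear in Anonymous (n.d.), Guan & Lu (2022) and Rezazadeh (2022). Zakerinia & Lampert (2025) treat unequal sample sizes and show that the usual exponential-moment argument fails there. These works bound generalization gaps. We compare the risks attainable in the two sampling models, and our lower bounds hold against every algorithm.

**Independent versus I.I.D. Samples.** The closest work is Garg et al. (2023), who use our sampling model for distribution testing. They show that sublinear uniformity testing is impossible for $m=1$ and possible for $m=2$. They also note that Poisson sample sizes make the two models equivalent. Our question covers all learners with bounded loss at once, and the threshold for $m$ then grows with the alphabet. Hanneke & Kpotufe (2022) and Hanneke & Xu (2026) prove multi-task lower bounds for a different goal, adaptation to a single target. Our measure of loss is a version of the deficiency of Le Cam (1964), restricted to prediction problems. An overhead depending on the logarithm of the domain size also arises in the comparison of adaptive and oblivious adversaries by Blanc & Valiant (2025).

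**Techniques.** Running a learner on all completions of its input and validating the outputs is the method of Hopkins et al. (2022), who complete missing labels. Our lower bounds combine polynomial secret sharing (Shamir, 1979) in its ramp form (Blakley & Meadows, 1984), binning (Slepian & Wolf, 1973), a strong-converse argument (Wolfowitz, 1957), and the hypercube method of Assouad (1983). Bairaktari et al. (2022) append auxiliary features to examples to obtain a computational separation in multi-task learning.

## 3 Preliminary

### 3.1 Notations for Single-Task Learning

A *problem* consists of finite sets $\mathcal Z$ and $\mathcal H$ and a loss $l:\mathcal H\times\mathcal Z\to[0,1]$. For a posterior $Q$ on $\mathcal H$ and a distribution $D$ on $\mathcal Z$, write $er(Q,D)=\mathbf E_{h\sim Q}\mathbf E_{z\sim D}\,l(h,z)$.

Let $\mathrm{kl}$ be the binary relative entropy, and define
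$$\mathrm{kl}^{-1}(\rho,c)=\max\{p\in[0,1]:\mathrm{kl}(\rho\|p)\le c\},$$
with value $1$ if $\rho\ge1$ or $c=\infty$. This function is continuous and nondecreasing in both arguments. It is jointly concave because $\mathrm{kl}$ is jointly convex.

### 3.2 Notations for Multi-Task Learning

Let $\mathbf D=(D_1,\dots,D_n)$ be task distributions with average $\bar D$. Let $S_i\sim D_i^m$ be independent datasets. We assume $N=nm\ge4$.

An *i.i.d. learner* $A$ maps $k$ examples to a posterior. A *multi-task learner* $B$ maps $(S_1,\dots,S_n)$ to a posterior. Their risks are
$$R_A(\mathbf D)=\mathbf E_{S\sim\bar D^k}\,er(A(S),\bar D),\qquad R_B(\mathbf D)=\mathbf E\,er(B(S_1,\dots,S_n),\bar D).$$
Learners may be randomized, since averaging their outputs leaves the risk unchanged. If each example records its task and a hypothesis is a tuple of per-task predictors, then $er(Q,\bar D)$ is the usual expected multi-task risk.

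Fix $n$, $m$ and $b$. Below, the outer suprema range over all problems with $\ln|\mathcal Z|\le b$ and all i.i.d. learners $A$ with $k$ examples:
$$\Delta(k)=\sup\ \inf_B\ \sup_{\mathbf D}\big[R_B(\mathbf D)-R_A(\mathbf D)\big],\qquad 
\Psi_k(\rho)=\sup\ \inf_B\ \sup_{\mathbf D:\,R_A(\mathbf D)\le\rho}R_B(\mathbf D),$$
with $\sup\emptyset=0$. Thus $\Delta(k)$ is the additive loss of the best reduction, and $\Psi_k(\rho)$ is the best guarantee into which an i.i.d. guarantee $\rho$ can always be converted.

The function $\Delta$ is nondecreasing. The *effective sample size* at tolerance $\varepsilon$ is
$$k_\varepsilon=\max\{k\le N:\Delta(k)\le\varepsilon\}.$$

Let $C_1,\dots,C_n$ be the counts of $k$ independent uniform draws from $[n]$. We write
$$V=\sum_{i=1}^n(C_i-m)_+,\qquad v=\mathbf EV,\qquad \mu=\frac kN,\qquad\lambda=\frac kn,\qquad \omega=\frac{\sqrt{nk}}{2(N-k)}=\frac{\sqrt{\mu/m}}{2(1-\mu)}.$$
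We call $V$ the *overflow*. Plain resampling gives $\Delta(k)\le\mathbf P(V\ge1)$, and in particular $k_\varepsilon\ge m$. Finally, put $J(\mu)=\mu-1-\ln\mu$, and write $x\ll y$ for $x/y\to0$.

**Table 1:** Reductions from $n$ tasks with $m$ examples each to i.i.d. data.

| Reduction | Scope | I.i.d. examples matched |
|---|---|---|
| Anonymous (n.d.), Lemma 2 | exponential kl moment of a fixed hypothesis | $N$ |
| Plain resampling | all learners | $\Omega\big(N(\varepsilon/n)^{1/(m+1)}\big)$ |
| Corollary 1 (tight) | all learners; $24\ln N\le b\le\varepsilon^2N$, $\varepsilon<10^{-5}$ | $\Theta\big(N(\varepsilon^2/b)^{1/(m+1)}\big)$ |
| Corollary 2 (tight) | all learners; $\ln N\ll b\ll n$, $m\gg\ln b$, fixed $\varepsilon\in(0,1)$ | $N-(1+o(1))\,n\sqrt{2m\ln b}$ |

## 4 Theoretical Results

Section 4.1 gives the reduction, and Section 4.2 gives the matching lower bound. Section 4.3 treats finite sample sizes, and Section 4.4 computes $k_\varepsilon$. The Appendix contains the proofs.

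### 4.1 Extending the Reduction from One Inequality to Every Learner

We use the following known inequality.

**Lemma 1** (Anonymous, n.d., Theorem 1, from Hoeffding, 1956, and Maurer, 2004). *Let $\xi_1,\dots,\xi_U$ be independent, let $g(f,\xi)\in[0,1]$, and let $\pi$ be a fixed prior over $f$. Put $r(f)=\frac1U\sum_jg(f,\xi_j)$ and $R(f)=\mathbf E\,r(f)$. With probability at least $1-\delta$, every posterior $\sigma$ satisfies*
$$\mathrm{kl}(\mathbf E_\sigma r\,\|\,\mathbf E_\sigma R)\le\frac{\mathrm{KL}(\sigma\|\pi)+\ln(2\sqrt U/\delta)}{U}.$$

Our reduction runs plain resampling and leaves a blank whenever a task is exhausted. It places a product prior on the possible contents of the blanks. It then minimizes the bound of Lemma 1, computed on the unused examples, over posteriors on these contents.

**Theorem 1.** *Let $1\le k<N$, and let $\nu$ be a distribution with full support on $\mathcal Z$. For every i.i.d. learner $A$ there is a multi-task learner $B$ such that, for all $\mathbf D$,*
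$$R_B(\mathbf D)\le\mathrm{kl}^{-1}\!\left(R_A(\mathbf D)+\omega,\ \frac{\frac vn\sum_{i=1}^n\mathrm{KL}(D_i\|\nu)+\ln(2N^{3/2})}{N-k}\right)+\omega+\frac1N .$$
*For uniform $\nu$ and $\ln|\mathcal Z|\le b$, the first term in the numerator is at most $vb$.*

### 4.2 A Lower Bound with the Same kl Function and the Same Constant

To match Theorem 1, each overflow example must carry almost $b$ nats of information that the multi-task sample lacks. Information from different tasks must also add up. The next lemma achieves both.

Let $q\ge N^5$ be a power of two, and fix $\mathcal T\subset\mathbb F_q$ with $|\mathcal T|=N^5$. A *secret* is a vector $s\in\mathbb F_q^d$. A *mask* is a tuple $g=(g_1,\dots,g_n)$ of polynomials over $\mathbb F_q$ of degree less than $m$. Let $W_i^{s,g}$ be the law of the *share*
$$\Big(i,\ t,\ g_i(t)+\sum_{j=1}^ds_jt^{m+j-1}\Big),\qquad t\text{ uniform on }\mathcal T.$$

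**Lemma 2.** *Let $1\le d\le k\le N$.*

*(i) If $g$ is uniformly random, the joint law of $m$ draws from each $W_i^{s,g}$ does not depend on $s$.*

*(ii) There is a decoder that receives $k$ i.i.d. draws from $\frac1n\sum_iW_i^{s,g}$ and either returns $s$ or reports failure. For every $(s,g)$, it returns $s$ with probability at least $\mathbf P(V\ge d)-2/N^3$.*

We attach shares to a problem with one good hypothesis among many bad ones. There are slightly too many hypotheses for $N$ examples to identify the good one. The secret narrows them to a list that $k$ examples can resolve.

**Theorem 2.** *Consider a sequence of parameters with $N\to\infty$, $1\le k<N$, and*
$$\ln N\ll b\ll n,\qquad \sqrt{nk}\ll N-k,\qquad \frac{vb}{N-k}\to\alpha\in[0,\infty].$$
*Then, for every $\rho\in(0,1)$,*
$$\Psi_k(\rho)\to\mathrm{kl}^{-1}(\rho,\alpha).$$
*Moreover,*
$$\Delta(k)\to\Gamma(\alpha):=\max_{0\le\rho\le1}\big[\mathrm{kl}^{-1}(\rho,\alpha)-\rho\big].$$

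Three consequences deserve mention.

**(1)** In this regime, neither a sharper PAC-Bayes inequality nor a different method can improve the limiting worst-case guarantee of Theorem 1.

**(2)** The gap can approach the whole range of the loss. Take $m=1$, $b=\ln^2n$ and $k=\lceil n/\sqrt{\ln n}\rceil$, so that $\alpha=\infty$. Then $o(n)$ i.i.d. examples give risk at most $0.01$ on a family of instances where every learner with one example per task has worst-case risk tending to $1$.

**(3)** In the construction, the $N$ losses of each fixed hypothesis are exactly i.i.d. Bernoulli variables. The comparison in Lemma 2 of Anonymous (n.d.) therefore holds with equality, and no comparison of such moments can detect the gap.

### 4.3 Matching Bounds at Finite Sample Sizes

At small tolerances, the term $\omega$ in Theorem 1 can dominate. Weighting the validation examples by task removes it, at the cost of a constant factor.

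**Theorem 3.** *Let $2m\le k\le N/2$ and $b\ge24\ln N$. Then $\Delta(k)\le4\sqrt{vb/N}$. If also $v\ge1$, then*
$$\Delta(k)\ge10^{-5}\min\Big\{1,\sqrt{vb/N}\Big\}.$$

### 4.4 The Effective I.I.D. Size of a Multi-Task Sample

**Corollary 1.** *If $0<\varepsilon<10^{-5}$ and $24\ln N\le b\le\varepsilon^2N$, then*
$$\frac N{22}\Big(\frac{\varepsilon^2}b\Big)^{\frac1{m+1}}\le k_\varepsilon\le10^7\,N\Big(\frac{\varepsilon^2}b\Big)^{\frac1{m+1}}.$$

For $m=1$, the optimal order is thus $\varepsilon n/\sqrt b$, whereas plain resampling gives $\sqrt{\varepsilon n}$. We have not optimized these constants. Theorem 2 yields the exact ones in the limit.

**Corollary 2.** *Fix $\varepsilon\in(0,1)$, and let $N\to\infty$ with $\ln N\ll b\ll n$. Put $\alpha_\varepsilon=\min_{0\le\rho\le1-\varepsilon}\mathrm{kl}(\rho\|\rho+\varepsilon)$.*

*(i) If $m$ is fixed, then $k_\varepsilon\sim n\big(\alpha_\varepsilon\,m\,(m+1)!/b\big)^{1/(m+1)}$.*

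*(ii) If $m\ll\ln b$, then $k_\varepsilon/N\to0$.*

*(iii) If $\liminf m/\ln b>0$, then $mJ(k_\varepsilon/N)\sim\ln b$, and hence $k_\varepsilon=\Omega(N)$. In particular, if $m\gg\ln b$, then*
$$k_\varepsilon=n\Big(m-(1+o(1))\sqrt{2m\ln b}\Big).$$

## 5 Conclusion

The reduction from multi-task to i.i.d. samples is lossless for the PAC-Bayes-kl inequality, but not for learners. In the regime of Theorem 2, the same inequality gives the exact loss: each missing example costs $b$ nats, and $N-k$ examples remain to pay for them.

These are worst-case statements. The reduction is not computationally efficient, and the lower bounds use specially constructed families of tasks. We make no claim about distribution-free minimax excess risk or about transfer risk on new tasks. We leave open the optimal loss for small alphabets, where $b<24\ln N$.

## References

Anonymous. Improved generalization risk bounds for meta-learning with PAC-Bayes-kl analysis. Manuscript under double-blind review, n.d.

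R. B. Ash. *Information Theory*. Interscience, 1965.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 296, 1983.

K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou. Multitask learning via shared features: Algorithms and hardness. arXiv:2209.03112, 2022.

J. Baxter. A model of inductive bias learning. *JAIR*, 12, 2000.

G. R. Blakley and C. Meadows. Security of ramp schemes. In *CRYPTO*, 1984.

G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. In *STOC*, 2025.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

S. Garg, C. Pabbaraju, K. Shiragur, and G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194, 2023.

J. Guan and Z. Lu. Fast-rate PAC-Bayesian generalization bounds for meta-learning. In *ICML*, 2022.

S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 50, 2022.

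S. Hanneke and M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.

W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 27, 1956.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 35, 1964.

A. Maurer. A note on the PAC-Bayesian theorem. arXiv:cs/0411099, 2004.

A. Pentina and C. H. Lampert. A PAC-Bayesian bound for lifelong learning. In *ICML*, 2014.

A. Rezazadeh. A general framework for PAC-Bayes bounds for meta-learning. arXiv:2206.05454, 2022.

M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 3, 2002.

A. Shamir. How to share a secret. *Commun. ACM*, 22, 1979.

D. Slepian and J. K. Wolf. Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*, 19, 1973.

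J. Wolfowitz. The coding of messages subject to chance errors. *Illinois J. Math.*, 1, 1957.

H. Zakerinia and C. H. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. In *NeurIPS*, 2025.

## Appendix A Proofs of the Theoretical Results

### A.1 Estimates for the Overflow

**Lemma 3.** *Let $m<k<N$.*

*(a) $(\mu/16)^{m+1}\le v/N\le v/n\le(e\mu)^{m+1}$.*

*(b) $v\le n\,\mathbf P(C_1>m)/(1-\mu)$ and $\operatorname{Var}V\le\frac{1+\mu}{1-\mu}\,v$.*

*(c) If $m$ is fixed, $k\to\infty$ and $\lambda\to0$, then $v\sim n\lambda^{m+1}/(m+1)!$.*

*(d) If $n\to\infty$, $\liminf\mu>0$ and $mJ(\mu)\to\infty$, then $\omega\to0$ and $v/(N-k)=e^{-(1+o(1))mJ(\mu)}$.*

**Proof.** Put $X=(C_1-m)_+$, so that $v=n\mathbf EX$.

(a) Since $X\le\binom{C_1}{m+1}$,
$$\mathbf EX\le\binom k{m+1}n^{-m-1}\le\frac{\lambda^{m+1}}{(m+1)!}\le(e\mu)^{m+1}.\tag{1}$$
For the lower bound, take $m+1$ disjoint blocks of $u=\lfloor k/(m+1)\rfloor$ draws. We have $k/(4m)\le u\le n$. Each block contains the index $1$ with probability $1-(1-1/n)^u\ge u/(n+u)\ge\mu/8$. Hence $\mathbf EX\ge(\mu/8)^{m+1}$. Divide by $m\le2^{m+1}$.

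(b) For $m\le j\le k$,
$$\frac{\mathbf P(C_1=j+1)}{\mathbf P(C_1=j)}=\frac{k-j}{(j+1)(n-1)}\le\frac{k-m}{N-m}\le\mu.\tag{2}$$
It follows that $\mathbf P(X>j)\le\mu^j\mathbf P(X>0)$ and $\mathbf E(X-j)_+\le\mu^j\mathbf EX$ for $j\ge0$. Summing the first inequality gives the bound on $v$. The identity $X^2=X+2\sum_{j\ge1}(X-j)_+$ gives $\mathbf EX^2\le\frac{1+\mu}{1-\mu}\mathbf EX$.

Given $C_1$, the count $C_2$ is binomial with $k-C_1$ trials. So $\mathbf E[(C_2-m)_+\mid C_1]$ is nonincreasing in $C_1$, and the summands of $V$ have nonpositive covariances. Thus $\operatorname{Var}V\le n\mathbf EX^2$.

(c) Combine (1) with $\mathbf EX\ge\mathbf P(C_1=m+1)\ge\binom k{m+1}n^{-m-1}(1-\lambda)$.

(d) Here $J(\mu)$ is of order $(1-\mu)^2$. So $m(1-\mu)^2\to\infty$, which gives $\omega\to0$. For $\lambda<y<k$,
$$k\,\mathrm{kl}\Big(\frac yk\Big\|\frac1n\Big)=\int_\lambda^y\frac{y-x}{x(1-x/k)}\,dx\in\Big[\,yJ(\lambda/y),\ \frac{yJ(\lambda/y)}{1-y/k}\Big].\tag{3}$$
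Chernoff's bound, (3) at $y=m$, and part (b) give
$$\frac v{N-k}\le\frac{e^{-mJ(\mu)}}{m(1-\mu)^2}.$$

For the reverse bound, take $y=m+\lceil\sqrt m\rceil\le2m$. Then $y/k\to0$, $y\sim m$ and $1-\lambda/y\sim1-\mu$. The quantity in (3) is therefore $(1+o(1))mJ(\mu)$. By (2), $\mathbf EX\ge\frac m2\mathbf P(C_1=y)$. The Stirling bound $\mathbf P(C_1=y)\ge(8y)^{-1/2}e^{-k\,\mathrm{kl}(y/k\|1/n)}$ (Ash, 1965) now yields
$$\frac v{N-k}\ge\frac{e^{-(1+o(1))mJ(\mu)}}{8\sqrt m\,(1-\mu)}.$$
Both denominators are $e^{o(mJ(\mu))}$. ∎

### A.2 Proof of Theorem 1

**The partial sample.** Draw independent uniform indices $i_1,\dots,i_k\in[n]$. Fill position $j$ with the first unused example of $S_{i_j}$, or leave it blank if none remains. There are $V$ blanks. Let $\mathcal G$ be the $\sigma$-field generated by the indices and the used examples.

For $c\in\mathcal Z^V$, let $Q_c$ be the output of $A$ when the blanks are filled with $c$. For a distribution $\sigma$ on $\mathcal Z^V$, put $Q_\sigma=\mathbf E_{c\sim\sigma}Q_c$.

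Let $\sigma^*$ be the product of the laws $D_{i_j}$ over the blank positions. Filling the blanks from $\sigma^*$ produces a sample with law $\bar D^k$. With $\pi=\nu^{\otimes V}$, we therefore have
$$\mathbf E\,er(Q_{\sigma^*},\bar D)=R_A(\mathbf D),\qquad \mathbf E\,\mathrm{KL}(\sigma^*\|\pi)=\frac vn\sum_i\mathrm{KL}(D_i\|\nu).\tag{4}$$

**The validation sample.** Task $i$ has $U_i=(m-C_i)_+$ unused examples. Their total $U=N-k+V$ lies in $[N-k,N]$. Given $\mathcal G$, they are independent, with average law $D'=\sum_iU_iD_i/U$.

For every $Q$, the difference $|er(Q,D')-er(Q,\bar D)|$ is at most
$$\frac1{2U}\sum_i\Big|U_i-\frac Un\Big|\le\frac{\sqrt n}{2(N-k)}\Big(\sum_i(C_i-\lambda)^2\Big)^{1/2}.\tag{5}$$
This uses Cauchy–Schwarz, the fact that the mean minimizes squared deviations, and $|U_i-(m-\lambda)|\le|C_i-\lambda|$. Since $\mathbf E\sum_i(C_i-\lambda)^2\le k$, the expectation of (5) is at most $\omega$.

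**The learner.** Let $r(\sigma)$ be the average loss of $Q_\sigma$ on the unused examples. The learner $B$ returns $Q_{\hat\sigma}$, where $\hat\sigma$ minimizes the continuous function
$$F(\sigma)=\mathrm{kl}^{-1}\Big(r(\sigma),\frac{\mathrm{KL}(\sigma\|\pi)+\ln(2N^{3/2})}{N-k}\Big).$$
Apply Lemma 1 conditionally on $\mathcal G$, with $\delta=1/N$. With probability at least $1-1/N$,
$$er(Q_{\hat\sigma},D')\le F(\hat\sigma)\le F(\sigma^*).$$
By (5), $R_B\le\mathbf EF(\sigma^*)+\omega+1/N$. By (4) and (5), $\mathbf E\,r(\sigma^*)\le R_A+\omega$. Jensen's inequality for $\mathrm{kl}^{-1}$, together with (4), completes the proof. ∎

### A.3 Proof of Lemma 2 and the Common Construction

**Proof of Lemma 2.** (i) Condition on all evaluation points. Each task has at most $m$ distinct ones. The values of $g_i$ at these points are independent and uniform on $\mathbb F_q$, independently across tasks. Adding the values determined by $s$ preserves this law.

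(ii) The decoder returns a secret if all pairs $(s',g')$ consistent with the shares agree on it. Otherwise it reports failure. It never returns a wrong secret.

Condition on task indices for which $V\ge d$, and put $I=\{i:C_i>m\}$. Let $E_0$ be the vector space of tuples $(s',(g_i')_{i\in I})$, which has dimension $d+m|I|$. Process the $m|I|+V$ shares from tasks in $I$ in order. Let $E_j$ be the subspace of tuples that produce the value $0$ at each of the first $j$ pairs $(i,t)$.

Suppose that $E_j$ contains a tuple with $s'\ne0$, and fix one. Its polynomial for the next task is nonzero and has degree less than $m+d\le2N$. The next evaluation point is a root with probability at most $2N/N^5$. If it is not a root, then $\dim E_{j+1}<\dim E_j$.

There are at most $N$ steps. So, outside an event of probability $2/N^3$, the dimension drops at every step at which such a tuple exists. If the final subspace contained such a tuple, the dimension would have dropped $m|I|+V\ge\dim E_0$ times, which is a contradiction. Taking differences shows that all consistent pairs have the same secret. ∎

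**Common construction.** Assume $b\ge24\ln N$, and let $q$ be the largest power of two with $N^{11}q\le e^b$. Then
$$\ln q\ge b-12\ln N\ge b/2,\qquad q\ge N^5.\tag{6}$$
Each lower bound specifies four objects:

- a query space $\mathcal X$ with $|\mathcal X|\le N^5$;
- a class $\mathcal H$ with a loss on $\mathcal H\times\mathcal X$;
- a distribution $G_\theta$ on $\mathcal X$ for each $\theta\in\mathcal H$;
- a map $s:\mathcal H\to\mathbb F_q^d$.

We set
$$\mathcal Z=([n]\times\mathcal T\times\mathbb F_q)\times\mathcal X,\qquad D_i=W_i^{s(\theta),g}\otimes G_\theta,$$
and let the loss ignore the share. Then $|\mathcal Z|\le e^b$ and $er(Q,\bar D)=er(Q,G_\theta)$.

Suppose that $\theta$ and $g$ are independent and uniform. By Lemma 2(i), the shares in the multi-task sample are independent of $\theta$ and the queries jointly. Hence the following holds.

$(\ast)$ *The average risk of any multi-task learner equals that of a randomized learner that sees only $N$ i.i.d. draws from $G_\theta$.*

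### A.4 Proof of Theorem 2

Write $L=N-k$. If $k\le N/2$, then $L^2\ge N^2/4$. Otherwise $L^2\ge nN/(8\omega^2)$. Since $\omega\to0$, we eventually have
$$L^2\ge nN/4.\tag{7}$$
Note also that $n\to\infty$.

**Upper bounds.** By (7), $\ln(2N^{3/2})/L\to0$. Apply Theorem 1 with uniform $\nu$, and use the continuity of $\mathrm{kl}^{-1}$ on the compact set $[0,2]\times[0,\infty]$. This gives $\limsup\Psi_k(\rho)\le\mathrm{kl}^{-1}(\rho,\alpha)$ and $\limsup\Delta(k)\le\Gamma(\alpha)$.

**Parameters for the lower bounds.** We have $\Delta(k)\ge\Psi_k(\rho)-\rho$. By continuity in $\rho$, it suffices to bound $\Psi_k(\rho)$ from below. For $\alpha=0$, the constant loss $\rho$ does so.

Let $\alpha>0$, and fix $p$ with $\rho<p<\mathrm{kl}^{-1}(\rho,\alpha)$. Choose $\rho_0\in(0,\rho)$ and $\eta\in(0,1)$ such that $\kappa=\mathrm{kl}(\rho_0\|p)$ satisfies $\kappa+4\eta<(1-\eta)\alpha$. Implied constants below may depend on these fixed numbers.

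Put $d=\lfloor(1-\eta)v\rfloor$. By (7) and $b\ll n$,
$$(1-\mu)v=\frac{vb}L\cdot\frac{L^2}{Nb}\ge\frac{vb}{L}\cdot\frac n{4b}\to\infty.$$
In particular, $k\ge v\to\infty$. Lemma 3(b) and Chebyshev's inequality give $\mathbf P(V\ge d)\to1$. By (6) and $b\gg\ln N$, eventually
$$d\ln q\ge(\kappa+4\eta)L.\tag{8}$$

**The problem.** Let $\mathcal X=[N^5]$ and $\mathcal H=[M]$, where $M=\lceil e^{N\kappa+2\eta L}\rceil$. There are sets $E_h\subset\mathcal X$ such that, for all $h\ne h'$,
$$\Big|\frac{|E_h|}{|\mathcal X|}-p\Big|\le N^{-3/2},\qquad\Big|\frac{|E_h\cap E_{h'}|}{|\mathcal X|}-p^2\Big|\le N^{-3/2}.$$
To see this, put each point in each set independently with probability $p$. By Hoeffding's inequality, some condition fails with probability at most $2M^2e^{-2N^2}\to0$.

Set $l(h,x)=\mathbf 1[x\in E_h]$. Let $G_\theta$ spread mass $\rho_0$ uniformly on $E_\theta$ and mass $1-\rho_0$ uniformly on its complement. Then
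$$er(\theta,G_\theta)=\rho_0,\qquad er(h,G_\theta)=p+O(N^{-3/2})\quad(h\ne\theta).\tag{9}$$

Choose $s:\mathcal H\to\mathbb F_q^d$ with fibres of size at most $\lceil M/q^d\rceil$. By (8), the number of other hypotheses in the fibre of $\theta$ is at most
$$M/q^d\le2e^{k\kappa-2\eta L}.\tag{10}$$

**The i.i.d. learner succeeds.** The learner $A$ decodes the secret and returns an empirical risk minimizer in its fibre. If decoding fails, it returns an arbitrary hypothesis. By Lemma 2(ii), decoding succeeds with probability $1-o(1)$.

Put $\xi=\min(k,n)^{1/4}/\sqrt k$. Then $\xi\to0$ and $k\xi^2\to\infty$. By (7), $k\xi\le n^{1/4}\sqrt N=o(L)$.

The empirical risk of $\theta$ exceeds $\rho_0+\xi$ with probability at most $e^{-2k\xi^2}=o(1)$. By (9) and Chernoff's bound, a given $h\ne\theta$ has empirical risk at most $\rho_0+\xi$ with probability at most
$$\exp\Big(-k\,\mathrm{kl}\big(\rho_0+\xi\,\big\|\,p+O(N^{-3/2})\big)\Big)=e^{-k\kappa+o(L)}.$$
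A union bound using (10) shows that $A$ returns $\theta$ with probability $1-o(1)$, uniformly in $(\theta,g)$. So eventually $R_A\le\rho$ on every instance of the construction.

**Every multi-task learner fails.** By $(\ast)$, it suffices to consider a posterior $B(\cdot\mid\mathbf x)$ computed from $\mathbf x\sim G_\theta^N$, with $\theta$ uniform.

Let $G_0$ be the uniform distribution on $\mathcal X$. Under $G_\theta$, the variable $\ln(G_\theta(x)/G_0(x))$ is bounded by a constant and has mean $\kappa+O(N^{-3/2})$. By Chebyshev's inequality and (7), the event
$$G_\theta^N(\mathbf x)>e^{N\kappa+\eta L}\,G_0^N(\mathbf x)$$
has probability $O(N/L^2)=o(1)$ under $G_\theta^N$, uniformly in $\theta$. Therefore
$$\frac1M\sum_\theta\mathbf E_{G_\theta^N}B(\theta\mid\mathbf x)\le o(1)+\frac{e^{N\kappa+\eta L}}M\,\mathbf E_{G_0^N}\sum_\theta B(\theta\mid\mathbf x)\le o(1)+e^{-\eta L}.$$
By (9), the average risk of $B$ is at least $p-o(1)$, uniformly in $B$. Hence $\liminf\Psi_k(\rho)\ge p$. Let $p$ increase to $\mathrm{kl}^{-1}(\rho,\alpha)$. ∎

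### A.5 Proof of Theorem 3

**Upper bound.** Use the partial sample of Section A.2, and put $I=\{i:U_i>0\}$. For $i\in I$, let $r_i(c)$ be the average loss of $Q_c$ on the unused examples of task $i$. The learner returns $Q_{\hat c}$, where $\hat c$ minimizes $r(c)=\frac1n\sum_{i\in I}r_i(c)$.

Given $\mathcal G$, the mean of $r(c)$ is $R(c)=\frac1n\sum_{i\in I}er(Q_c,D_i)$, and
$$R(c)\le er(Q_c,\bar D)\le R(c)+1-|I|/n .$$
By Hoeffding's lemma, $R(c)-r(c)$ is conditionally sub-Gaussian with variance proxy $\Sigma=\frac1{4n^2}\sum_{i\in I}1/U_i$. There are at most $e^{bV}$ completions, so the maximal inequality for sub-Gaussian variables gives
$$\mathbf E[R(\hat c)\mid\mathcal G]\le\min_cR(c)+\sqrt{2bV\Sigma}.$$
By (4) and Cauchy–Schwarz,
$$R_B-R_A\le\sqrt{2bv\,\mathbf E\Sigma}+\mathbf P(C_1\ge m).\tag{11}$$

Since $\operatorname{Var}C_1\le\lambda\le m/2$, Chebyshev's inequality gives
$$\mathbf P(C_1>3m/4)\le\frac8m,\qquad \mathbf P(C_1\ge m)\le\frac{4\lambda}{m^2}.$$
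The first estimate yields $\mathbf E\Sigma\le\frac1{4n}\big(\frac4m+\frac8m\big)=3/N$.

Since $k\ge2m$, the identity in (2) gives $\mathbf P(C_1=m)\le\frac{4m}\lambda\mathbf P(C_1=m+1)$. Consequently,
$$\mathbf P(C_1\ge m)\le\Big(1+\frac{4m}\lambda\Big)\frac vn\le\frac{9mv}{2\lambda n}.$$
Multiplying the two bounds on this probability gives $\mathbf P(C_1\ge m)^2\le18v/N$. So (11) is at most $(\sqrt{6b}+\sqrt{18})\sqrt{v/N}\le4\sqrt{vb/N}$.

**Lower bound.** Put $d=\lceil v/2\rceil$. By Lemma 3(b) and $v\ge1$, we have $\mathbf EV^2\le v^2+3v\le4v^2$. The Paley–Zygmund inequality gives $\mathbf P(V\ge d)\ge1/16$. Since $N\ge4$, the decoder succeeds with probability at least $1/32$.

Let $K=\min\{N,d\log_2q\}$ and $\gamma=\frac1{200}\sqrt{K/N}$. By (6), $K\ge\min\{N,vb/4\}$.

Take $\mathcal H=\{0,1\}^K$, $\mathcal X=[K]\times\{0,1\}$ and $l(h,(x,y))=\mathbf 1[h_x\ne y]$. Under $G_\theta$, the input $x$ is uniform and $y=\theta_x$ with probability $\frac12+\gamma$. Then
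$$er(h,G_\theta)=\frac12-\frac\gamma K\sum_x(-1)^{h_x+\theta_x}.$$

Choose $s$ injective, which is possible because $2^K\le q^d$. The learner $A$ returns $\theta$ if decoding succeeds, and the uniform posterior otherwise. Hence $R_A\le\frac12-\gamma/32$ on every instance.

For a multi-task learner, apply $(\ast)$ and let $h$ be drawn from its posterior. If $\theta$ and $\theta'$ differ in one coordinate, then
$$\mathrm{KL}(G_\theta^N\|G_{\theta'}^N)=\frac NK\,2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{16\gamma^2N}K.$$
By Pinsker's inequality, their total variation distance is at most $\sqrt8/200<1/64$. Conditioning on the other coordinates of $\theta$ gives $\mathbf E(-1)^{h_x+\theta_x}\le1/64$ for each $x$. The average risk is thus at least $\frac12-\gamma/64$, and
$$\Delta(k)\ge\frac\gamma{64}\ge\frac1{25600}\min\Big\{1,\sqrt{vb/N}\Big\}.\qquad∎$$

### A.6 Proofs of the Corollaries

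**Proof of Corollary 1.** Put $\zeta=(\varepsilon^2/b)^{1/(m+1)}$. The assumptions give $1\ge\zeta\ge N^{-1/(m+1)}\ge1/(2n)$.

For the lower bound, take $k=\lfloor N\zeta/11\rfloor$. If $k<2m$, then $k_\varepsilon\ge m\ge N\zeta/22$. Otherwise, Theorem 3 and Lemma 3(a) give
$$\Delta(k)\le4\varepsilon(e/11)^{(m+1)/2}<\varepsilon,$$
so $k_\varepsilon\ge k\ge N\zeta/22$.

For the upper bound, take $k=\lceil2\cdot10^6N\zeta\rceil\ge2m$. If $k>N/2$, then $k_\varepsilon\le N<2k\le10^7N\zeta$. Otherwise, Lemma 3(a) gives $vb/N>10^{10}\varepsilon^2$. This implies $v\ge1$, because $b\le\varepsilon^2N$. Theorem 3 then gives $\Delta(k)>\varepsilon$, so $k_\varepsilon<k$. ∎

**Proof of Corollary 2.** By definition, $\Gamma(\alpha)<\varepsilon$ for $\alpha<\alpha_\varepsilon$, and $\Gamma(\alpha)>\varepsilon$ for $\alpha>\alpha_\varepsilon$. Also $0<\alpha_\varepsilon<\infty$. In each case we apply Theorem 2 and the monotonicity of $\Delta$.

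(i) For fixed $a>0$, take $k=\lfloor n(a\,m\,(m+1)!/b)^{1/(m+1)}\rfloor$. Then $k\to\infty$, $\lambda\to0$ and $\omega\to0$. Lemma 3(c) gives $vb/(N-k)\to a$. So eventually $k_\varepsilon\ge k$ if $a<\alpha_\varepsilon$, and $k_\varepsilon<k$ if $a>\alpha_\varepsilon$.

(ii) Take $k=\lceil Nb^{-1/(2m+2)}\rceil$. Then $\mu\to0$, $\omega\to0$, and eventually $k>m$. Lemma 3(a) gives $vb/(N-k)\ge\sqrt b\,16^{-m-1}\to\infty$. Hence eventually $k_\varepsilon<k=o(N)$.

(iii) Fix $a>0$ with $a\ne1$. Let $\mu_a\in(0,1)$ solve $mJ(\mu_a)=a\ln b$, and take $k=\lfloor\mu_aN\rfloor$. The numbers $\mu_a$ are bounded away from $0$, and $1-\mu_a$ is of order $\sqrt{(\ln b)/m}\gg1/N$. Rounding therefore preserves $mJ(k/N)\sim a\ln b$.

Lemma 3(d) gives $\omega\to0$ and $vb/(N-k)=b^{1-a+o(1)}$. Thus $\Delta(k)\to0$ if $a>1$, and $\Delta(k)\to1$ if $a<1$. Since $J$ decreases on $(0,1]$, it follows that $mJ(k_\varepsilon/N)\sim\ln b$. The last assertion follows from $J(\mu)\sim(1-\mu)^2/2$ as $\mu\to1$. ∎
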